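\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Crit}{\mathrm{Crit}_n}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Landscape Complexity of the Perceptron Empirical Risk\\ beyond Exponential Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
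We compute, up to a factor $1+o(1)$, the mean number of critical points of the empirical risk $m^{-1}\sum_\mu\phi(\xi_\mu\cdot x)$ on the sphere of $\R^n$, for Gaussian data and $m/n\to\alpha>1$. Maillard, Ben Arous and Biroli obtained its exponential growth rate under an unproved hypothesis on the Hessian. We prove their formula without this hypothesis, and then determine the prefactor. Whenever the rate is positive, the mean is equivalent to an explicit finite-dimensional integral; in the non-degenerate case the prefactor is an explicit multiple of $\sqrt n$. When the rate vanishes, the mean tends to $2$, borderline cases excepted. We also treat prescribed values of the risk, and show that the rate is positive for all even activations in our class. The main tool is a sharp estimate of the mean absolute characteristic polynomial of a real Wishart matrix with general weights of both signs.
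\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

A non-convex risk in high dimension may have two critical points or exponentially many, and the difference matters for local optimization. The Kac--Rice formula reduces their mean number to the mean absolute determinant of a random matrix. For isotropic Gaussian fields this is a shifted GOE matrix, and an exact identity links the determinant to the density of eigenvalues. One thus obtains the exponential growth rate, or \emph{annealed complexity}, and also a true asymptotic equivalent \cite{Fyo04,ABC,Fyo15,BCNS}.

Empirical risks are not Gaussian fields, and less is known about them. Maillard, Ben Arous and Biroli \cite{MBB} found a variational formula for the annealed complexity of generalized linear models. Their theorem assumes that the eigenvalues of the Hessian near zero are negligible, outside an event of probability $e^{-n^{1+\eta}}$. Asgari, Montanari and Saeed \cite{AMS} avoided this assumption in proving an \emph{upper bound} on the mean number of local minima of multi-index models. Montanari and Saeed \cite{MS} reduced that bound to finitely many parameters and gave conditions under which its rate vanishes. Scalar formulas for all critical points were derived by methods of theoretical physics in \cite{MBB,MBoB,KD}. These works all stop at exponential order, as does the general theory of random determinants in \cite{BBM}.

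Here we prove the formula of \cite{MBB} unconditionally, and replace its error factor $e^{o(n)}$ by $1+o(1)$. To our knowledge, no such equivalent was available for an empirical risk with a general activation. We do not verify the hypothesis of \cite{MBB}: our determinant estimates need no information on small eigenvalues.

\subsection{Main results}

Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors of $\R^n$. We study the function called $L_1$ in \cite{MBB},
\[
L(x)=\frac1m\sum_{\mu=1}^m\phi(\xi_\mu\cdot x),\qquad x\in\mathbb S^{n-1}.
\]
Let $\Crit(B)$ be the number of its critical points with $L(x)\in B$. Throughout, $B$ is an open interval meeting $(\inf\phi,\sup\phi)$; for other open intervals the count is zero. We put $N=n-1$ and assume $\alpha_n=m/N\to\alpha>1$. The standard Gaussian law is $\gamma$, the relative entropy is $H(\cdot|\cdot)$, and $a_n\sim b_n$ means $a_n/b_n\to1$.

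\begin{defn}
An activation $\phi$ is \emph{admissible} if it is $C^3$ and not affine, if $\phi'$ and $\phi''$ are bounded, and if $\gamma(|\phi'|\le\epsilon)\le C\epsilon$ for all $\epsilon>0$.
\end{defn}

We always take $\phi$ admissible. This class contains the one used in the proofs of \cite{MBB}, where $y\phi'(y)$ is also bounded. It includes $\tanh$, $\arctan$, the sigmoid and smoothed leaky ReLUs.

For a probability measure $\nu$ on $\R$ let $A(\nu)=\int\phi'^2\dd\nu$ and $t(\nu)=\int y\phi'(y)\nu(\dd y)$. Let $\mu_\alpha[\nu]$ be the limiting spectral law of $Z\,\mathrm{diag}(\phi''(y_\mu))Z^\top/m$, with $Z$ an $n\times m$ standard Gaussian matrix and the $y_\mu$ i.i.d.\ with law $\nu$. Set
\[
\Psi(\nu)=\frac{1+\ln\alpha}2-\frac12\ln A(\nu)+\int\ln|x-t(\nu)|\,\mu_\alpha[\nu](\dd x)-\alpha H(\nu|\gamma),
\]
with $\Psi=-\infty$ if the entropy is infinite, and $\Sigma(B)=\sup\{\Psi(\nu):\int\phi\,\dd\nu\in B\}$. Our first result is \cite[Theorem~1]{MBB} without its technical assumption.

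\begin{theorem}[The annealed complexity]\label{thm:rate}
We have $\lim n^{-1}\ln\E\,\Crit(B)=\Sigma(B)$. If $B$ is replaced by $\overline B$, the supremum is unchanged and is attained.
\end{theorem}

We call the measures attaining it the \emph{maximizers for $B$}. To go further, let
\[
f_\nu(s)=\alpha\int\ln|1+s\phi''|\,\dd\nu-\alpha t(\nu)\re s-\ln|s|,\qquad s\in\C\setminus\{0\}.
\]
The \emph{saddle} $s(\nu)$ is the point of the closed upper half-plane realizing $\min_{r>0}\max_{|s|=r}f_\nu(s)$. When it exists it is unique, and $\alpha s(\nu)$ is the boundary value at $t(\nu)$ of the Stieltjes transform of $\mu_\alpha[\nu]$ (Lemma~\ref{lem:saddle}). To a pair $(\nu,s)$ we attach
\[
\lambda=1-\alpha\int\Big(\frac{s\phi''}{1+s\phi''}\Big)^2\dd\nu,\qquad
\rho=\frac1{A(\nu)}\int\frac{\phi'^2}{1+s\phi''}\,\dd\nu .
\]
We call $\nu$ \emph{bulk} if its saddle is not real. We call it \emph{gapped} if its saddle $s$ is real, $\inf(1+s\phi'')>0$ and $\lambda>0$. Otherwise it is \emph{marginal}. The first two cases correspond to Hessians with zero inside the spectrum, and to definite Hessians.

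For $p=(\ell,\theta,\beta)$ and $q=(p,\tau,u)$, put $s=e^{\ell+i\theta}$ and
\begin{align*}
V_p(y)&=\ln|1+s\phi''(y)|-y\phi'(y)\re s-\tfrac12e^{2\beta}\phi'(y)^2,\\
\Phi_\alpha(q)&=\beta-\ell+\alpha\ln\int e^{V_p+\tau(\phi-u)}\dd\gamma,\qquad \nu_q\propto e^{V_p+\tau\phi}\gamma .
\end{align*}
When $\tau=0$ we write $\Phi_\alpha(p)$ and $\nu_p$. By Lemma~\ref{lem:gibbs}, a non-marginal maximizer $\nu$ equals $\nu_q$ for a unique $q$ with $s=s(\nu)$, $\theta\in[0,\pi]$, $e^{-2\beta}=\alpha A(\nu)$ and $u=\int\phi\,\dd\nu$. Let $Q_b$ and $Q_g$ be the sets of these $q$ for bulk and for gapped maximizers.

\begin{theorem}[Sharp asymptotics]\label{thm:sharp}
Suppose that no maximizer for $B$ is marginal. Fix sufficiently small neighbourhoods of $Q_b$ and of $Q_g$, the second one taken within $\{\theta\in\{0,\pi\}\}$. Let $\cY_b$ and $\cY_g$ be their subsets on which $\partial_\ell\Phi_{\alpha_n}=\partial_\tau\Phi_{\alpha_n}=0$ and $u\in B$. These equations determine $(\ell,\tau)$ locally, and
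\[
\E\,\Crit(B)\sim\frac{2Nm}{\pi^2}\int_{\cY_b}\frac{|\lambda\rho|\sin\theta}{\sqrt\Delta}\,e^{N\Phi_{\alpha_n}}\dd\theta\,\dd\beta\,\dd u
+\frac m\pi\int_{\cY_g}\frac{\rho}{\sqrt\Delta}\,e^{N\Phi_{\alpha_n}}\dd\beta\,\dd u .
\]
Here $\lambda,\rho$ are evaluated at $(\nu_q,s)$, and $\Delta=\det\nabla^2_{(\ell,\tau)}\Phi_\alpha>0$.
\end{theorem}

For the total count, the hypothesis is automatic as soon as $\Sigma:=\Sigma(\R)$ is positive. Let $\mathcal S$ be the set of critical points of $\Phi_\alpha(p)$ in $\R\times(0,\pi)\times\R$. Call $s\in\R$ a \emph{real solution} if $1+s\phi''>0$ everywhere and $\alpha s^2A(\nu^s)=1$, where $\nu^s$ is the law of the solution $Y$ of $Y+s\phi'(Y)=X$, for $X$ standard Gaussian. Its $\lambda$ is computed at $(\nu^s,s)$. Real solutions and the sign of $\lambda$ are the spherical counterparts of the proximal equations and the replicon condition of \cite{MS}.

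\begin{theorem}[The total number of critical points]\label{thm:total}\leavevmode
\begin{enumerate}
\item[(i)] $\Sigma=\max\{0,\sup_{\mathcal S}\Phi_\alpha\}$.
\item[(ii)] If $\Sigma>0$, every maximizer for $\R$ is bulk, so that Theorem~\ref{thm:sharp} applies. Suppose moreover that the points $p_j\in\mathcal S$ with $\Phi_\alpha(p_j)=\Sigma$ are non-degenerate. Then they are finitely many, and
\begin{equation}\label{eq:total}
\E\,\Crit(\R)\sim4\sqrt{\frac{2N}\pi}\,\sum_jC_j\,e^{N\Phi_{\alpha_n}(p_{j,n})},\qquad
C_j=\frac{|\lambda\rho|\sin\theta}{\sqrt{|\det\nabla^2\Phi_\alpha|}}\bigg|_{p_j},
\end{equation}
where $p_{j,n}$ is the critical point of $\Phi_{\alpha_n}$ near $p_j$.
\item[(iii)] If $\Phi_\alpha<0$ on $\mathcal S$, and every real solution has $\inf(1+s\phi'')>0$ and $\lambda\ne0$, then $\E\,\Crit(\R)=2+O(e^{-cn})$ for some $c>0$.
\item[(iv)] If no real solution has $\lambda\ge0$, then $\Sigma>0$.
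\end{enumerate}
\end{theorem}

It is asked in \cite[Section~1.3]{MBB} for which $\phi$ and $\alpha$ the complexity is positive. We answer the annealed question in two cases. Put $v_1=\int\phi'^2\dd\gamma$ and $v_2=\int\phi''^2\dd\gamma$.

\begin{corollary}\label{cor}\leavevmode
\begin{enumerate}
\item[(a)] If $\phi$ is even, then $\Sigma>0$ for every $\alpha>1$.
\item[(b)] If $v_2<v_1$ and $\alpha$ is large enough, then $\E\,\Crit(\R)=2+O(e^{-cn})$.
\item[(c)] If $v_2>v_1$ and $\alpha$ is large enough, then \eqref{eq:total} holds with a single term. As $\alpha\to\infty$, $\Sigma\to\frac12\ln(v_2/v_1)$ and $C_1\to(1-v_1/v_2)^{-1/2}$.
\end{enumerate}
\end{corollary}

All of this rests on a result about random matrices. Let $Z$ be an $N\times M$ standard Gaussian matrix, $D$ a real symmetric $M\times M$ matrix, and $T\in\R$. Put
\begin{gather*}
W=ZDZ^\top-TI_N,\qquad P(s)=e^{-Ts}\det(I+sD),\\
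\cM(r)=r^{-N}\max_{|s|=r}|P(s)|,\qquad \cC=\inf_{r>0}\cM(r).
\end{gather*}
The number $\cC$ is a signed analogue of Gurvits' capacity \cite{Gur}.

\begin{theorem}[The mean absolute determinant]\label{thm:det}\leavevmode
\begin{enumerate}
\item[(a)] There is a universal $c>0$ such that, for all $N\ge2$ and all $M,D,T$,
\[
\frac c{N^2}\Big(\int_0^\infty\frac{\dd r}{r\cM(r)}\Big)^{-1}\le\frac{\E|\det W|}{N!}\le\frac{(\E|\det W|^2)^{1/2}}{N!}\le2N\cC .
\]
\item[(b)] Let $N\to\infty$ with $\|D\|$ bounded, $M/N\to\alpha$ and $T/M\to t$, and let the spectral law of $D$ converge to $\omega$. If $\alpha\int\frac{x}{1+sx}\omega(\dd x)-\frac1s=\alpha t$ has a solution with argument $\theta\in(0,\pi)$, then
\[
\E|\det W|\sim\frac{2\sin\theta}\pi\,N!\,\cC .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rate} is proved in Section~\ref{sec:rate}. Section~\ref{sec:var} describes the maximizers, and Section~\ref{sec:sharp} proves Theorems~\ref{thm:sharp} and~\ref{thm:total} and the corollary. Theorem~\ref{thm:det} is proved in Appendix~\ref{app}, which uses only Section~\ref{sec:pot}.

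\subsection{Conclusion and perspectives}

The mean number of critical points of $L$ can thus be computed as precisely as for spherical spin glasses. Corollary~\ref{cor}(c) gives a check on the constants. For $v_2/v_1=k-1$, its limiting values turn \eqref{eq:total} into $4\sqrt{2N/(\pi(k-2))}\,(k-1)^{n/2}$, which is the equivalent for the pure $k$-spin model in \cite[Theorem~2.17(d)]{ABC}. Theorem~\ref{thm:total}(i) also justifies, for the total count, the scalar reduction proposed in \cite[Section~3]{MBB}, and says which solution to keep.

We do not determine the prefactor in marginal cases, where edge statistics should enter. Nor do we treat the teacher--student loss $L_2$ of \cite{MBB} or the quenched complexity.

\section{Proof of Theorem~\ref{thm:rate}: the exponential order}\label{sec:rate}

Measures $\nu$ carry the Wasserstein topology $W_1$, in which $A$, $t$ and $\int\phi\,\dd\nu$ are continuous. We write $K=\|\phi''\|_\infty$.

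\subsection{The Kac--Rice formula}

For $y\in\R^m$ let $\hat\nu$ be its empirical measure, $a=(\phi'(y_\mu))_\mu$ and $T=a\cdot y$. Let $D$ be the compression of $D_0=\mathrm{diag}(\phi''(y_\mu))$ to $a^\perp$. Until the appendix, $W$ is built from these $D$ and $T$, with $M=m-1$, and $y$ is standard Gaussian. The next lemma is a weighted version of \cite[Lemmas~3 and~4]{MBB}.

\begin{lemma}\label{lem:KR}
Let $\xi$ be the $m\times n$ data matrix, and let $F(y,W)\ge0$ be a measurable function of $y$ and of the spectrum of $W$. Then
\[
\E\sum_{x\ \mathrm{critical}}F\big(\xi x,m\,\mathrm{Hess}\,L(x)\big)=\kappa_n\,\E\Big[\big(e\alpha_nA(\hat\nu)\big)^{-N/2}\,\frac{|\det W|}{N!}\,F(y,W)\Big],
\]
where $\kappa_n\sim2\sqrt{\pi N}$ does not depend on $F$. In particular $L$ is almost surely a Morse function.
\end{lemma}

\begin{proof}
By admissibility the zeros of $\phi'$ are simple, hence countable. Since $m>n$, almost surely no unit $x$ has $\phi'(\xi x)=0$. Write $\xi=yx^\top+X$ with $Xx=0$. Then $x$ is critical if and only if $a^\top X=0$, and $m\,\mathrm{Hess}\,L=X^\top D_0X-T$ on $x^\perp$. Differentiating the two constraints on $X$ gives
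\[
\delta\xi\,x=\delta y-X\delta x,\qquad \mathrm{proj}_{x^\perp}(\delta\xi^\top a)=T\delta x-X^\top D_0\,\delta y .
\]
The remaining block of $\delta\xi$, in $a^\perp\otimes x^\perp$, is the free variation of $X$ plus terms linear in $(\delta x,\delta y)$. So $(x,y,X)\mapsto\xi$ has Jacobian $|a|^{-N}|\det(X^\top D_0X-T)|$. By the area formula, the left side equals $|\mathbb S^{N}|\,\E[(2\pi|a|^2)^{-N/2}|\det W|F]$. Stirling's formula gives $|\mathbb S^N|(2\pi m)^{-N/2}N!\sim2\sqrt{\pi N}(e\alpha_n)^{-N/2}$. For the last claim take $F=\mathbf 1\{\det W=0\}$.
\end{proof}

\subsection{The logarithmic potential as a min--max}\label{sec:pot}

Let $\omega$ be a law on $[-K,K]$, and $\mu$ the limiting spectral law of $ZDZ^\top/M$ when $M/N\to\alpha$ and the spectral law of $D$ tends to $\omega$. By \cite{SB}, for $z$ in the upper half-plane $\C_+$ the equation
\begin{equation}\label{eq:SB}
\alpha\int\frac{x}{1+sx}\,\omega(\dd x)-\frac1s=\alpha z
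\end{equation}
has exactly one solution $s\in\C_+$, and $\alpha s=\int(x-z)^{-1}\mu(\dd x)$. For $\im z\ge0$ define
\[
f(s)=\alpha\int\ln|1+sx|\,\omega(\dd x)-\alpha\re(zs)-\ln|s|,\qquad h(r)=\max_{|s|=r}f(s),\qquad k=\inf_{r>0}h(r).
\]
Call the data $(\omega,z,\alpha)$ \emph{proper} if $z\neq0$ or $\alpha\,\omega(\R\setminus\{0\})>1$. This is an open condition. The expression of the potential as a stationary value of $f$ comes from \cite[Section~3.1]{MBB}; see also \cite[Theorem~1]{MS} for $z$ to the left of the spectrum. We need the following global form.

\begin{lemma}\label{lem:saddle}\leavevmode
\begin{enumerate}
\item[(i)] The function $h$ is convex in $\ln r$, and jointly continuous in $r$ and the data. Moreover $k=1+\ln\alpha+\int\ln|x-z|\,\mu(\dd x)$.
\item[(ii)] The infimum is attained if and only if the data are proper. In that case $h\to\infty$ at $0$ and at $\infty$, the min--max point $s\in\overline{\C_+}$ is unique, and $s$ and $k$ depend continuously on the data.
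\item[(iii)] This saddle solves \eqref{eq:SB}, and $\alpha\int|sx/(1+sx)|^2\omega(\dd x)\le1$, with equality if $z$ is real and $s$ is not. Any solution of \eqref{eq:SB} in $\C_+$ is the saddle.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=t+i\eta$. On the upper half of the circle $|s|=r$, with $c=\cos\theta$,
\begin{equation}\label{eq:concave}
f=\frac\alpha2\int\ln(1+2rcx+r^2x^2)\,\omega(\dd x)-\alpha trc+\alpha\eta r\sqrt{1-c^2}-\ln r .
\end{equation}
This is concave in $c$. So $h$ is also the supremum over non-real $s$, and is lower semicontinuous. It is upper semicontinuous because $f$ is. For proper data the maximizer $\sigma(r)$ of \eqref{eq:concave} is unique, hence continuous.

Since $f$ is subharmonic on $\C\setminus\{0\}$, $h$ is convex in $\ln r$. It is constant on no interval. Indeed, the maximum principle would then make $f$ constant on an annulus, and so on $\C_+$, whereas $f\to\infty$ at $0$. For improper data $h$ is bounded above at infinity, hence strictly decreasing. For proper data $h\to\infty$ at infinity: if $z=0$ take $s=ir$, and if $z\ne0$ follow a non-real ray with $\re(zs)<0$, on which $|1+sx|\ge|\sin\theta|$. This proves (ii).

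The critical points of $f$ in $\C_+$ are the solutions of \eqref{eq:SB}. Such a point maximizes $f$ on its circle, by concavity. Along its ray, $f$ is a minorant of $h$ that touches $h$ there with zero slope. By convexity, the point is the saddle.

For $\eta>0$ it follows that $k$ and $\int\ln|x-z|\,\dd\mu$ are real parts of holomorphic functions of $z$, both with derivative $-\alpha s$. The constant in (i) follows from $s\sim-1/(\alpha z)$ at infinity. As $\eta\downarrow0$, both $h(r)$ and $\ln|x-z|$ decrease to their values at $\eta=0$. This gives (i) in general.

Finally, for $s\in\C_+$ the imaginary part of \eqref{eq:SB} reads $1-\alpha\int|sx/(1+sx)|^2\dd\omega=\alpha\eta|s|^2/\im s$. The rest of (iii) follows on letting $\eta\downarrow0$, by Fatou's lemma and uniform integrability.
\end{proof}

At a non-real saddle, $f$ is the real part of a holomorphic function whose second derivative in $\ln s$ is $\lambda=1-\alpha\int(sx/(1+sx))^2\dd\omega$. For real $z$, the equality in (iii) gives
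\begin{equation}\label{eq:lambda}
\lambda=-2i\alpha s\im s\int\frac{x^2\,\omega(\dd x)}{(1+sx)|1+sx|^2},\qquad
\re\lambda=2\alpha(\im s)^2\int\frac{x^2\,\omega(\dd x)}{|1+sx|^4}>0 .
\end{equation}

We apply this with $\omega$ the law of $\phi''$ under $\nu$ and $z=t(\nu)$. We write $k(\nu)$, and call $\nu$ proper when these data are. Then
\[
\Psi(\nu)=J(\nu)-\alpha H(\nu|\gamma),\qquad J(\nu)=k(\nu)-\tfrac12\ln(e\alpha A(\nu)).
\]
If $\nu$ is improper and $k(\nu)>-\infty$, then $t(\nu)=0$ and $\alpha\nu(\phi''\ne0)=1$. In that case
\begin{equation}\label{eq:improper}
f_\nu(ir)=\frac\alpha2\int_{\phi''\ne0}\ln(r^{-2}+\phi''^2)\,\dd\nu\quad\text{decreases strictly to }k(\nu)\text{ as }r\to\infty .
\end{equation}

\subsection{Large deviations}

Define $J_n(y)$ by $e^{NJ_n}=(e\alpha_nA(\hat\nu))^{-N/2}\E_Z|\det W|/N!$. Define $J_n^+\ge J_n$ in the same way from $(\E_Z|\det W|^2)^{1/2}$.

\begin{lemma}\label{lem:LD}
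The function $\Psi$ has compact superlevel sets. For $\mathcal F$ closed and $\mathcal O$ open,
\begin{align*}
\limsup\tfrac1N\ln\E[e^{NJ_n^+};\hat\nu\in\mathcal F]&\le\sup_{\mathcal F}\Psi,\\
\liminf\tfrac1N\ln\E[e^{NJ_n};\hat\nu\in\mathcal O]&\ge\sup\{\Psi(\nu):\nu\in\mathcal O\text{ proper}\}.
\end{align*}
\end{lemma}

\begin{proof}
Take any sequence of vectors $y$ with $\hat\nu\to\nu$ and $A(\nu)>0$. By interlacing, the spectral law of $D$ tends to the law of $\phi''$ under $\nu$. So $N^{-1}\ln\cM(r)\to h(r)$ locally uniformly, and Theorem~\ref{thm:det}(a) gives $\limsup J_n^+\le J(\nu)$. If $\nu$ is proper, convexity and Lemma~\ref{lem:saddle}(ii) give $\int\dd r/(r\cM(r))\le e^{-Nk(\nu)+o(N)}$, whence $J_n\to J(\nu)$.

The choice $1/r=\alpha(K+|t|)$ shows that
\begin{equation}\label{eq:crude}
J\le\tfrac12\ln(e\alpha)+\ln(K+|t|)-\tfrac12\ln A,
\end{equation}
and the same holds for $J_n^+$ up to $o(1)$. Admissibility gives $\int e^{-b\phi'^2}\dd\gamma\le Cb^{-1/2}$ for $b>0$. By Chernoff's bound, $\PP(A(\hat\nu)\le\epsilon)\le(C\epsilon)^{m/2}$. As $|y\phi'(y)|\le C|y|$, H\"older's inequality then yields $\E e^{bNJ_n^+}\le e^{CN}$ for each fixed $b\in(1,\alpha)$.

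Sanov's theorem holds in $W_1$ with a good rate function, because $\gamma$ has all exponential moments \cite{WWW}. We have established the local bounds and the moment condition that the proof of Varadhan's lemma requires \cite[Section~4.3]{DZ}, and the two inequalities follow.

Lastly, the entropy inequality $\int g\,\dd\nu\le H+\ln\int e^g\dd\gamma$, with $H=H(\nu|\gamma)$, gives $|t|\le H+C$. With $g=-\phi'^2/A$ it gives $-\frac12\ln A\le H+C$. So \eqref{eq:crude} implies
\begin{equation}\label{eq:coercive}
\Psi\le C+\tfrac12\ln\alpha+\ln(1+H)-(\alpha-1)H,
\end{equation}
with $C$ independent of $\alpha$. Since $\Psi$ is upper semicontinuous on the compact sets $\{H\le R\}$, its superlevel sets are compact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\int\phi\,\dd\nu\in\overline B$ and $\Psi(\nu)>-\infty$. By Lemmas~\ref{lem:KR} and~\ref{lem:LD}, it suffices to find proper measures $\nu_\epsilon$ with $\int\phi\,\dd\nu_\epsilon\in B$ and $\liminf\Psi(\nu_\epsilon)\ge\Psi(\nu)$.

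Choose $y_0$ with $\phi(y_0)\in B$ and $y_0\phi'(y_0)\ne0$. Let $\nu'$ be $\gamma$ conditioned on a small interval around $y_0$; then $t(\nu')\neq0$ and $\Psi(\nu')>-\infty$. For small $\epsilon$, the mixture $\nu_\epsilon=(1-\epsilon)\nu+\epsilon\nu'$ is proper and satisfies the constraint. Entropy is convex, so we only need $\liminf k(\nu_\epsilon)\ge k(\nu)$. For proper $\nu$ this is continuity.

For improper $\nu$, fix $\theta\in(0,\pi)$ with $t(\nu')\cos\theta<0$. On the ray of argument $\theta$, $f_{\nu'}$ is bounded below. On the same ray $f_\nu\ge k(\nu)+\frac\alpha2\ln(1-|\cos\theta|)$, by \eqref{eq:improper} and $|1+sx|^2\ge(1-|\cos\theta|)(1+r^2x^2)$. Since $f_\nu$ is affine in $\nu$, we conclude by letting $\epsilon\to0$ and then $\theta\to\pi/2$.
\end{proof}

\section{Solving the variational problem}\label{sec:var}

\subsection{The maximizers are Gibbs measures}

Put $G(\nu,p)=\beta-\ell+\alpha\int V_p\,\dd\nu=f_\nu(s)+\beta-\frac\alpha2e^{2\beta}A(\nu)$. For proper $\nu$ define $p(\nu)$ by $s=s(\nu)$ and $e^{-2\beta}=\alpha A(\nu)$. This $\beta$ maximizes $G$, and $J(\nu)=G(\nu,p(\nu))$. The equation $\partial_\tau\Phi_\alpha(q)=0$ means $\int\phi\,\dd\nu_q=u$. When it holds, or when $\tau=0$,
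\begin{equation}\label{eq:PhiG}
\Phi_\alpha(q)=G(\nu_q,p)-\alpha H(\nu_q|\gamma),\qquad\nabla_p\Phi_\alpha(q)=(\nabla_pG)(\nu_q,p).
\end{equation}

\begin{lemma}\label{lem:gibbs}
A proper maximizer $\nu$ for $B$ equals $\nu_q$, with $q=(p(\nu),\tau,\int\phi\,\dd\nu)$ for a unique $\tau$. If $B=\R$, every maximizer is proper and $\tau=0$.
\end{lemma}

\begin{proof}
Let $p=p(\nu)$ and $u=\int\phi\,\dd\nu$. Take $\nu'$ of finite entropy, with $\int\phi\,\dd\nu'\in\overline B$ and with $|1+s\phi''|$ bounded away from zero on its support. Let $\nu_\epsilon=(1-\epsilon)\nu+\epsilon\nu'$. Let $s_\epsilon$ maximize $f_\nu$ on the upper half-circle of radius $|s(\nu_\epsilon)|$. Then $s_\epsilon\to s$, and
\[
k(\nu_\epsilon)\ge f_{\nu_\epsilon}(s_\epsilon)\ge(1-\epsilon)k(\nu)+\epsilon f_{\nu'}(s)+o(\epsilon).
\]
From $\Psi(\nu_\epsilon)\le\Psi(\nu)$ and the convexity of entropy we deduce
\[
\int V_p\,\dd\nu'-H(\nu'|\gamma)\le\int V_p\,\dd\nu-H(\nu|\gamma).
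\]
Since $\phi'\ne0$ almost everywhere, $u\in(\inf\phi,\sup\phi)$, and there is a unique $\tau$ with $\int\phi\,\dd\nu_q=u$. Take $\nu'\propto e^{V_p+\tau_\delta\phi}\mathbf 1\{|1+s\phi''|\ge\delta\}\gamma$, with $\tau_\delta$ chosen so that $\int\phi\,\dd\nu'=u$. As $\delta\to0$ we have $\tau_\delta\to\tau$, and the inequality becomes $H(\nu|\nu_q)\le0$. If $B=\R$, we may take $\tau_\delta=0$ instead, and obtain $\nu=\nu_p$.

Suppose now that $\nu$ is an improper maximizer for $\R$. Let $\nu'$ be $\gamma$ conditioned on an interval where $|\phi''|\ge c>0$. Since $\alpha>1$, $f_{\nu'}(ir)$ is bounded below and tends to infinity with $r$. Together with \eqref{eq:improper}, this gives $(k(\nu_\epsilon)-k(\nu))/\epsilon\to+\infty$. The other terms of $\Psi$ decrease by at most $O(\epsilon)$, a contradiction.
\end{proof}

\subsection{Real saddles carry no complexity}

\begin{lemma}\label{lem:real}
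Let $\nu$ be a maximizer for $\R$ whose saddle $s$ is real. Then $s$ is a real solution with $\lambda\ge0$, $\nu=\nu^s$, and $\Sigma=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gibbs}, $\nu$ has density proportional to $|1+s\phi''|R$, where
\[
R=\exp(-y^2/2-sy\phi'-b\phi'^2/2),\qquad b=1/(\alpha A(\nu)).
\]
Lemma~\ref{lem:saddle}(iii) gives $\lambda\ge0$, so $\int(1+s\phi'')^{-2}\dd\nu<\infty$. The function $1+s\phi''$ is locally Lipschitz, and it is positive somewhere because $\phi'$ is bounded. If it had a zero, this integral would diverge at an endpoint of a component of $\{1+s\phi''>0\}$. Hence it is positive everywhere.

The identity $\int(\phi'R)'\dd y=0$ reads
\[
\int\Big(\frac{\phi''}{1+s\phi''}-y\phi'\Big)\dd\nu=\int\phi'^2\,\frac{s+b\phi''}{1+s\phi''}\,\dd\nu .
\]
By \eqref{eq:SB} the left side is $1/(\alpha s)=(b/s)\int\phi'^2\dd\nu$. Subtracting gives $(s-b/s)\rho=0$, so $b=s^2$. Therefore $(2\pi)^{-1/2}(1+s\phi'')R$ is exactly the density of $\nu^s$. Its integral is one and $\beta=\ell$, so $\Sigma=\Phi_\alpha(p(\nu))=0$.
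\end{proof}

\subsection{The sign of the Hessian}

\begin{lemma}\label{lem:sign}
Let $\nu$ be bulk or gapped. There is $c>0$ such that the following holds for $n$ large and $\hat\nu$ in a neighbourhood of $\nu$. In the bulk case, $\PP_Z(W\succeq0)\le e^{-cn}$. In the gapped case, $\PP_Z(s(\nu)W\succ0)\ge1-e^{-cn}$.
\end{lemma}

\begin{proof}
In the bulk case, Lemma~\ref{lem:saddle} and Stieltjes inversion show that $\mu_\alpha[\nu]$ has positive density near $t(\nu)$. So, uniformly on a neighbourhood, with probability at least $1/2$ we have $\lambda_{\min}(W)\le-\delta m$ and $\|Z\|\le C\sqrt m$. The inequality $\lambda_{\min}(W)<0$ persists within Frobenius distance $c\sqrt m$ of this event. Gaussian isoperimetry concludes.

In the gapped case we may assume $s>0$, replacing $\phi$ by $-\phi$ otherwise. Let $\mathcal K=\{v\in\R^M:v^\top Dv\le T\}$. Gordon's min--max inequality \cite{Gor} gives, for every $b$,
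\[
\PP\Big(\min_{|x|=1}\mathrm{dist}(Z^\top x,\mathcal K)+g_0\ge b\Big)\ge\PP\big(\mathrm{dist}(g,\mathcal K)-|g'|\ge b\big),
\]
where $g_0\in\R$, $g\in\R^M$, $g'\in\R^N$ are independent standard Gaussians. The left side of \eqref{eq:SB} has derivative $\lambda/s^2>0$ at $s$. Choose $s'$ slightly larger than $s$, with $\inf(1+s'\phi'')>0$. Minimizing $|g-v|^2+s'(v^\top Dv-T)$ over all $v$ gives
\[
\mathrm{dist}(g,\mathcal K)^2\ge s'\big(g^\top D(I+s'D)^{-1}g-T\big).
\]
By the choice of $s'$, the mean of the right side exceeds $(1+\delta)N$ for some $\delta>0$. Take $b$ a small multiple of $\sqrt N$. By Bernstein's inequality, with probability $1-e^{-cn}$ no unit $x$ has $Z^\top x\in\mathcal K$. This means $W\succ0$.
\end{proof}

\section{The sharp asymptotics}\label{sec:sharp}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Laplace asymptotics for empirical measures go back to Bolthausen \cite{Bol}, among others. Here the convex--concave structure of $G$ permits a direct argument, which needs no non-degeneracy. Quantities at finite $n$ are computed with the ratio $\alpha_n$.

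Being bulk is an open condition. So is being gapped: at a gapped saddle $\partial_\theta^2f=-\lambda<0$, so for nearby data the real point is still a local maximum on its circle, and a global one by \eqref{eq:concave}. By Lemma~\ref{lem:LD}, the maximizers form a compact set, and the complement of any neighbourhood of it contributes $O(e^{N(\Sigma(B)-c)})$. We insert in Lemma~\ref{lem:KR} finitely many continuous cut-offs $\psi(\hat\nu)$, summing to one near this set. Each is supported as close as we wish to one maximizer $\nu_*=\nu_{q_*}$. Suppose first that $\nu_*$ is bulk.

\paragraph{Local geometry.}
At $(\nu_*,p_*)$ we have $\partial_\ell^2G=-\partial_\theta^2G=\re\lambda>0$, $\partial_\ell\partial_\theta G=-\im\lambda$ and $\partial_\beta^2G=-2$. Fix a suitable small box around $p_*$. For $\nu$ in a neighbourhood $\mathcal N$ of $\nu_*$, the minimum
\[
G^*(\nu,\theta,\beta)=\min_\ell G(\nu,p)
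\]
over the box is attained at an interior $\ell$, and is strongly concave in $(\theta,\beta)$. Its maximum is $J(\nu)$, and its Hessian determinant at the maximum is $2|\lambda|^2/\re\lambda$.

With $g_q=\partial_\ell^2G(\nu_q,p)$, the matrix
\begin{equation}\label{eq:Hess}
\nabla^2_{(\ell,\tau)}\Phi_\alpha=\mathrm{diag}(g_q,0)+\alpha\,\mathrm{Cov}_{\nu_q}(\partial_\ell V_p,\phi)
\end{equation}
is positive definite near $q_*$. By the implicit function theorem, in a smaller closed box around $q_*$ the set $\{\partial_\ell\Phi=\partial_\tau\Phi=0\}$ is a graph $\cY$ over $(\theta,\beta,u)$. It depends smoothly on the ratio, and we may assume $\nu_q\in\mathcal N$ on it. For $q\in\cY$ with $u\in\overline B$, \eqref{eq:PhiG} gives, at ratio $\alpha$,
\begin{equation}\label{eq:top}
\Phi_\alpha(q)=G^*(\nu_q,\theta,\beta)-\alpha H(\nu_q|\gamma)\le\Psi(\nu_q)\le\Sigma(B),
\end{equation}
with equality throughout exactly on $Q_b$. Thus $e^{N\Phi_{\alpha_n}}\dd\theta\,\dd\beta\,\dd u$ has mass $e^{N\Sigma(B)+o(N)}$ on $\cY\cap\{u\in B\}$, and concentrates near $Q_b$. We choose $\psi$ so that, on its support, the parameters of $\nu$ stay well inside the smaller box.

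\paragraph{The determinant.}
Theorem~\ref{thm:det}(b) and \eqref{eq:compress} give, uniformly on the support of $\psi$,
\[
e^{NJ_n(y)}\sim\tfrac2\pi|\rho|\sin\theta\;e^{NJ(\hat\nu)},
\]
with $\rho,\theta$ taken at $(\hat\nu,s(\hat\nu))$. The uniformity follows by extracting subsequences. Laplace's method expresses $e^{NJ}$ through the integral of $e^{NG^*}$. The contribution of $\psi$ is therefore equivalent to
\begin{equation}\label{eq:contrib}
\Big(\frac{2N}\pi\Big)^{3/2}\iint\E\Big[w(\hat\nu)\,e^{NG^*(\hat\nu,\theta,\beta)};\ \textstyle\int\phi\,\dd\hat\nu\in B\Big]\dd\theta\,\dd\beta,
\end{equation}
where $w=\psi\,|\lambda\rho|\sin\theta/\sqrt{\re\lambda}$, evaluated at $(\nu,s(\nu))$, is bounded and continuous.

\paragraph{The average over $y$.}
Fix $q\in\cY$ and $\delta>0$. Under $\E_q$ let the $y_\mu$ be i.i.d.\ with law $\nu_q$. Then $X=\sum_\mu(\phi(y_\mu)-u)$ and $Y=\sqrt N\,\partial_\ell G(\hat\nu,p)$ are centred, and
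\begin{equation}\label{eq:tilt}
\E[we^{NG^*};0\le X<\delta]=e^{N\Phi_{\alpha_n}(q)}\,\E_q[we^{-\tau X}e^{-N(G-G^*)};0\le X<\delta].
\end{equation}
The last integrand is bounded, as $G\ge G^*$. Outside an event of exponentially small probability, $\hat\nu$ is as close as we like to $\nu_q$. There $w(\hat\nu)$ is close to $w(\nu_q)$, and $N(G-G^*)$ lies between the two values $Y^2/(2(g_q\pm\epsilon))$.

Let $v$ be the residual variance of $\partial_\ell V_p$ after linear regression on $\phi$ under $\nu_q$. For $g>0$, uniformly in $q$,
\begin{equation}\label{eq:LLT}
\E_q[e^{-Y^2/2g};0\le X<\delta]\sim\frac{\delta}{\sqrt{2\pi m\Var_{\nu_q}\phi}}\Big(1+\frac{\alpha v}g\Big)^{-1/2}.
\end{equation}
This follows from the Fourier proof of the non-lattice local limit theorem \cite{Sto}. Write $e^{-Y^2/2g}$ as a Gaussian mixture of characters $e^{i\omega Y}$, and sandwich the indicator between integrable functions with compactly supported Fourier transforms. For each $\omega$, Fourier inversion in $X$ gives the Gaussian limit, and the case $\omega=0$ dominates the mixture. The convergence is uniform in $q$ because the third moments are bounded and the laws of $\phi$ under $\nu_q$ form a compact family of absolutely continuous laws.

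By \eqref{eq:Hess}, $\Delta=\alpha(g_q+\alpha v)\Var_{\nu_q}\phi$. So \eqref{eq:tilt} equals
\[
\delta\,e^{N\Phi_{\alpha_n}(q)}\sqrt{\frac{g_q}{2\pi N\Delta}}\;\big(w(\nu_q)+O(\delta)+o(1)\big).
\]
Multiply by $m/\delta$ and integrate over $u$. The indicator in \eqref{eq:contrib} lies between the integrals of $(m/\delta)\mathbf 1\{0\le X<\delta\}$ over $B$ shrunk and $B$ enlarged by $\delta/m$. Since $N\Phi$ is $O(N)$-Lipschitz, this costs only a relative error $O(\delta)$.

On $Q_b$ we have $s=s(\nu_q)$ and $g_q=\re\lambda$, so $w(\nu_q)\sqrt{g_q}=\psi(\nu_q)|\lambda\rho|\sin\theta$. By the concentration that follows \eqref{eq:top}, only the values of the continuous amplitude on $Q_b$ matter. Sum over the cut-offs, let $n\to\infty$, and then let $\delta\to0$. Since $(2N/\pi)^{3/2}m/\sqrt{2\pi N}=2Nm/\pi^2$, we obtain the first term of the theorem.

\paragraph{Gapped maximizers.}
Now $\theta\in\{0,\pi\}$ is fixed. By Lemma~\ref{lem:sign}, the Cauchy--Schwarz inequality and Theorem~\ref{thm:det}(a),
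\[
\E_Z|\det W|=|\E_Z\det W|+O(e^{-cn}N!\,\cC).
\]
By \eqref{eq:moments}, $\E_Z\det W/N!$ is the mean of $P(s)s^{-N}$ on the circle through the saddle. The modulus has there a single non-degenerate maximum, so Laplace's method gives $|\E_Z\det W|\sim N!\,\cC/\sqrt{2\pi N\lambda}$. Formula \eqref{eq:compress} holds with the same proof, as $1+s\phi''$ is bounded below. Hence \eqref{eq:contrib} holds with no integral over $\theta$, with prefactor $(2N/\pi)^{1/2}$, and with $w=\psi\rho/\sqrt\lambda$. The local geometry in $(\ell,\beta,\tau,u)$ and the average over $y$ are unchanged. Since $(2N/\pi)^{1/2}m/\sqrt{2\pi N}=m/\pi$, this gives the second term.\qed

\subsection{Proof of Theorem~\ref{thm:total}}

(i) There are always two critical points, so $\Sigma\ge0$. If $p\in\mathcal S$, then \eqref{eq:PhiG} and Lemma~\ref{lem:saddle}(iii) give $p=p(\nu_p)$, whence $\Phi_\alpha(p)=\Psi(\nu_p)\le\Sigma$. Conversely, a bulk maximizer is $\nu_p$ with $p\in\mathcal S$, by Lemma~\ref{lem:gibbs}. Any other maximizer forces $\Sigma=0$, by Lemma~\ref{lem:real}.

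(ii) The same argument shows that, when $\Sigma>0$, all maximizers are bulk and $Q_b$ corresponds to $\{p\in\mathcal S:\Phi_\alpha(p)=\Sigma\}$. This set is compact, hence finite if its points are non-degenerate. Since $\partial_u\Phi_\alpha=-\alpha\tau$, the Hessian determinant in all five variables is $-\alpha^2\det\nabla_p^2\Phi_\alpha$. That of the restriction to $\cY_b$ is this number divided by $\Delta$. Laplace's method gives \eqref{eq:total}, because $(2Nm/\pi^2)(2\pi/N)^{3/2}/\alpha\sim4\sqrt{2N/\pi}$.

(iii) Here $\Sigma=0$, and every maximizer is gapped by Lemma~\ref{lem:real}. Apply Lemma~\ref{lem:KR} to the critical points that are not local extrema. Away from the maximizers, Lemma~\ref{lem:LD} bounds their mean number by $e^{-cn}$. Near the maximizers, the Cauchy--Schwarz inequality and Lemma~\ref{lem:sign} bound it by $e^{-cn}\E e^{NJ_n^+}\le e^{-cn+o(n)}$. Let $n_j$ be the number of critical points of index $j$. The Morse inequalities $n_0\le1+n_1$ and $n_N\le1+n_{N-1}$ finish the proof.

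(iv) Suppose $\Sigma=0$. If every maximizer were bulk, the argument just given would show that the mean number of local minima tends to zero, which is absurd. So some maximizer has a real saddle, and Lemma~\ref{lem:real} applies.\qed

\subsection{Proof of Corollary~\ref{cor}}

Let $s$ be a real solution, and put $\zeta(X)=X-Y=s\phi'(Y)$. Then $\E\zeta^2=1/\alpha$ and $\lambda=1-\alpha\E\zeta'^2$. If $\phi$ is even, $\zeta$ is odd, bounded and non-zero. The Gaussian Poincar\'e inequality is then strict, so $\lambda<0$. Theorem~\ref{thm:total}(iv) gives (a).

Now let $\alpha\to\infty$. For real solutions, $\E\zeta^2=1/\alpha$ gives $\nu^s\to\gamma$. Hence $\alpha s^2\to1/v_1$, $\inf(1+s\phi'')\to1$ and $\lambda\to1-v_2/v_1$.

Next, $\ln\int e^{V_p}\dd\gamma$ is analytic in $(\re s,\im s,e^{2\beta})$ near zero. Gaussian integration by parts shows that it equals
\[
\tfrac12\big(v_1(\re s)^2+v_2(\im s)^2-v_1e^{2\beta}\big)+O\big((|s|+e^\beta)^3\big).
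\]
After adding $\frac12\ln\alpha$ to $\ell$ and $\beta$, the function $\Phi_\alpha$ therefore converges locally in $C^2$ to
\[
\Phi_\infty=\beta-\ell+\tfrac12e^{2\ell}(v_1\cos^2\theta+v_2\sin^2\theta)-\tfrac12v_1e^{2\beta}.
\]
By \eqref{eq:coercive} and $\Sigma\ge0$, the maximizers tend to $\gamma$. For bulk maximizers, the equality in Lemma~\ref{lem:saddle}(iii) forces $s\to0$, and then $\alpha|s|^2\to1/v_2$. Their rescaled parameters thus accumulate at critical points of $\Phi_\infty$ with $e^{2\ell}=1/v_2$ and $e^{2\beta}=1/v_1$. If $v_1\ne v_2$, the only such point has $\theta=\pi/2$. Its value is $\frac12\ln(v_2/v_1)$, and its Hessian is $\mathrm{diag}(2,v_1/v_2-1,-2)$.

If $v_2<v_1$, this value is negative, so for large $\alpha$ there is no bulk maximizer. Then $\Sigma=0$ and $\Phi_\alpha<0$ on $\mathcal S$, and Theorem~\ref{thm:total}(iii) gives (b). If $v_2>v_1$, the implicit function theorem gives a unique nearby critical point of $\Phi_\alpha$. It is non-degenerate and has positive value, so it yields the only maximizer. There $\lambda\to2$ and $\rho\to1$, which gives (c).\qed

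\appendix

\section{Technical steps: the proof of Theorem~\ref{thm:det}}\label{app}

We may take $D=\mathrm{diag}(d_j)$. For an invertible $N\times N$ matrix $W$, the map $e\mapsto We/|We|$ of the unit sphere has Jacobian $|\det W|\,|We|^{-N}$. So the spherical mean of $|We|^{-N}$ is $|\det W|^{-1}$. By rotation invariance, if $W$ is almost surely invertible,
\begin{equation}\label{eq:key}
\E|\det W|=\E\big[(\det W)^2\,|We_1|^{-N}\big].
\end{equation}
Writing $|\det|$ as $\det^2/|\det|$ is an idea of Fyodorov \cite{Fyo04}, who used Gaussian and Grassmann integrals. The advantage of \eqref{eq:key} is that its integrand is positive.

\subsection{Two moments, and the upper bound}

Write $P(s)=\sum_kc_ks^k$. We claim that
\begin{equation}\label{eq:moments}
\E\det W=N!\,c_N,\qquad\E(\det W)^2=\frac{N!(N+2)!}6\big(3c_N^2-4c_{N-1}c_{N+1}+c_{N-2}c_{N+2}\big).
\end{equation}
These are duality formulas of a classical type; see \cite{For}. We include a proof.

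Let first $T=0$. Then $\det W=\sum_{|I|=N}(\det Z_I)^2\prod_{j\in I}d_j$, which gives the first formula. If $|I\setminus I'|=l$, orthogonalizing the common columns first gives
\[
\E(\det Z_I)^2(\det Z_{I'})^2=l!^2\prod_{i=l+1}^Ni(i+2)=\frac{N!(N+2)!}{(l+1)(l+2)} .
\]
A monomial in the $d_j$ with $N-l$ squares and $2l$ simple factors comes from $\binom{2l}l$ pairs $(I,I')$. Its coefficient in the bracket of \eqref{eq:moments} is
\[
3\binom{2l}l-4\binom{2l}{l-1}+\binom{2l}{l-2}=\binom{2l}l\frac6{(l+1)(l+2)},
\]
as required. For general $T$, append $R$ weights equal to $-T/R$ and let $R\to\infty$.

Cauchy's estimate $|c_k|\le r^{N-k}\cM(r)$ now gives the upper bound in (a).

\subsection{An integral identity, and the lower bound}

Let $z$ be the first row of $Z$, and put $v=Dz$ and $x=W_{11}=z^\top Dz-T$. Then $|We_1|^2=x^2+|v|^2\chi^2$, where $\chi$ is a chi variable with $N-1$ degrees of freedom, independent of $z$. For each $r$ choose $\sigma$ with $|\sigma|=r$ and $P(\sigma)\ne0$. Under $\E_\sigma$ let the $z_j$ be independent centred Gaussians with variances $|1+\sigma d_j|^{-2}$. For every $\cV(z,\chi)\ge0$,
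\begin{equation}\label{eq:master}
\E\frac{\cV}{|We_1|^{N}}=\frac{\sqrt{2/\pi}}{(N-2)!}\int_0^\infty\frac{r^{N-1}\dd r}{|P(\sigma)|}\,\E_\sigma\!\int_0^\infty\cV\exp\Big(x\re\sigma-\frac{r^2x^2}{2\chi^2}-\frac{\chi^2}2\Big)\frac{\dd\chi}{\chi^2}.
\end{equation}
To see this, insert the density of $\chi$ and the formula
\[
R^{-N}=\frac{2^{1-N/2}}{\Gamma(N/2)}\int_0^\infty r^{N-1}e^{-r^2R^2/2}\dd r,\qquad R^2=|v|^2+x^2/\chi^2 .
\]
Then use $|z|^2+r^2|v|^2=|(I+\sigma D)z|^2-2(x+T)\re\sigma$. The constant comes from the duplication formula for $\Gamma$.

Take $\cV=|x|$, and let $\sigma$ maximize $|P|$ on its circle. The integral over $\chi$ equals $\sqrt{\pi/2}\,r^{-1}e^{x\re\sigma-r|x|}\le\sqrt{\pi/2}\,r^{-1}$. Apply this to the matrix $\widetilde W$ of size $N+1$ with the same $D$ and $T$:
\[
I:=\E\frac{|\widetilde W_{11}|}{|\widetilde We_1|^{N+1}}\le\frac1{(N-1)!}\int_0^\infty\frac{\dd r}{r\cM(r)} .
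\]
If $T=0$ and $\mathrm{rank}\,D\le N$, the integral diverges and there is nothing to prove. Otherwise $S=\widetilde W^{-1}$ exists almost surely. Let $g$ be an independent standard Gaussian vector. The change of variables on the sphere and rotation invariance give
\[
I=\E\frac{|g^\top Sg|}{|\det\widetilde W|\,|Sg|^2},\qquad(N+1)\,\E|\det W|=\E|g^\top\adj(\widetilde W)g|=\E\big[|\det\widetilde W|\,|g^\top Sg|\big].
\]
By the Cauchy--Schwarz inequality, the product of these two numbers is at least $(\E[|g^\top Sg|/|Sg|])^2$. Given $S$, a second application gives
\[
\E_g\frac{|g^\top Sg|}{|Sg|}\ge\frac{(\E_g|g^\top Sg|^{1/2})^2}{\E_g|Sg|}\ge c .
\]
Indeed, all moments of a Gaussian polynomial of degree two are comparable, and $\E_g(g^\top Sg)^2\ge\E_g|Sg|^2$. This proves (a).

\subsection{The second moment in the bulk}

Assume the hypotheses of (b). From now on $s=r_0e^{i\theta}$ is the saddle of the finite-$N$ data. By Lemma~\ref{lem:saddle} it converges to the given solution, and $\cC=|P(s)|r_0^{-N}$. Put $\Lambda=N\lambda$.

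We first record a stability property. Modify $D$ by a bounded number of compressions to hyperplanes or additions of rank-one projections, and change $N$ by $O(1)$. Near $s$, this changes $\ln(P(s)s^{-N})$ and its derivative by $O(1)$. The second derivative has order $N$ by \eqref{eq:lambda}, so the saddle moves by $O(1/N)$. Hence the new $\cC$ may be evaluated at the old saddle, up to a factor $1+o(1)$. For the compression $D_v$ of $D$ to $v^\perp$, Cramer's rule gives, uniformly in $v$,
\begin{equation}\label{eq:compress}
\cC(D_v)\sim|\rho_v|\,\cC(D),\qquad\rho_v=\frac{v^\top(I+sD)^{-1}v}{|v|^2}.
\end{equation}
Here $|\rho_v|$ is bounded above and below, since $\im(s\rho_v)\ge c$.

With $s_j=r_0e^{i\theta_j}$, formula \eqref{eq:moments} reads
\[
\E(\det W)^2=\frac{N!(N+2)!}{12}\iint|e^{i\theta_1}-e^{i\theta_2}|^4\,\frac{P(s_1)P(s_2)}{(s_1s_2)^N}\,\frac{\dd\theta_1\dd\theta_2}{(2\pi)^2}.
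\]
By \eqref{eq:concave}, $|P(s_j)|r_0^{-N}\le\cC\exp(-cN(\cos\theta_j-\cos\theta)^2)$, so Laplace's method applies at the points $(\pm\theta,\pm\theta)$. The two points with equal signs are negligible, as the first factor vanishes there. Each of the other two contributes $16\sin^4\theta\,\cC^2/(2\pi|\Lambda|)$ to the integral. Thus
\begin{equation}\label{eq:second}
\E(\det W)^2\sim N^2\Omega,\qquad\Omega:=\frac{4\sin^4\theta}{3\pi|\Lambda|}(N!\,\cC)^2 .
\end{equation}
Let $W^-$ be a principal submatrix of size $N-1$. Then $\E(\det W^-)^2\sim r_0^2\Omega$. Also $2N\,\E[\det W\det W^-]=-\partial_T\E(\det W)^2$, and $-\partial_T$ inserts the factor $s_1+s_2\approx2\re s$ in the integral. So, uniformly in $(b_1,b_2)\in\R^2\setminus\{0\}$,
\begin{equation}\label{eq:pair}
\E(b_1\det W-b_2\det W^-)^2\sim|b_1-b_2s/N|^2\,\E(\det W)^2 .
\end{equation}

\subsection{Conditioning on the first column}

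\begin{lemma}\label{lem:cond}
Let $\cV=\E[(\det W)^2\mid z,\chi]$. Uniformly in $z$ and $\chi$,
\[
\cV^{1/2}=\Omega^{1/2}r_0|\rho_v|\,\Big[(1+o(1))\,\big|x-|v|^2\chi^2s/N\big|+O\big(N^{-1/2}|x|(1+\chi^2)\big)\Big].
\]
\end{lemma}

\begin{proof}
Put $\hat v=v/|v|$. Rotate the last $N-1$ coordinates so that $We_1=(x,|v|\chi,0,\dots,0)$. The second row of $Z$ becomes $w=\chi\hat v+g$, and the later rows form a matrix $Z_1$. Here $g$ and the rows of $Z_1$ are independent standard Gaussian vectors of $v^\perp$. Let $W_1=Z_1DZ_1^\top-T$ and $Q=Z_1^\top\adj(W_1)Z_1$. Expanding twice,
\[
\det W=x\,(w^\top Rw-T\det W_1)-|v|^2\chi^2\det W_1,\qquad R=D\det W_1-DQD .
\]
If $w$ is replaced by $g$, the bracket becomes the determinant of a matrix $W_0$ of size $N-1$ with weights $D_v$, having $W_1$ as a principal submatrix. By \eqref{eq:compress} and \eqref{eq:second}, $\E(\det W_0)^2\sim\Omega r_0^2|\rho_v|^2$. Formula \eqref{eq:pair} then gives the main term.

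It remains to bound $2\chi\hat v^\top Rg+\chi^2\hat v^\top R\hat v$. For a unit vector $e$,
\[
e^\top Qe=\det(W_1+Z_1ee^\top Z_1^\top)-\det W_1 .
\]
Both determinants have size $N-2$, and weights covered by the stability property. By \eqref{eq:second}, their $L^2$ norms are $O(\Omega^{1/2}/N)$. By polarization, the same bound holds for $e^\top Re'$, for all unit vectors $e,e'$. Summing over a basis gives $\E|R\hat v|^2=O(\Omega/N)$. The error has therefore $L^2$ norm $O((1+\chi^2)(\Omega/N)^{1/2})$.
\end{proof}

\subsection{Conclusion of the proof}

By \eqref{eq:key}, $\E|\det W|$ is given by \eqref{eq:master} with the $\cV$ of Lemma~\ref{lem:cond}. Write $r=r_0e^\ell$, let $\vartheta(r)$ be the argument of the maximizer of $|P|$ on the upper half-circle, and fix a small $\epsilon_0>0$.

\paragraph{The range $|\ell|>\epsilon_0$.}
Choose $\sigma$ with $\cos\arg\sigma=(1-1/N)\cos\vartheta(r)$. By concavity in \eqref{eq:concave} and $|P(ir)|\ge1$, we have $|P(\sigma)|r^{-N}\ge\cM(r)^{1-1/N}/r$. The variances under $\E_\sigma$ are at most $N$. The exponential in \eqref{eq:master} is at most $\exp(-(r^2x^2/\chi^2+\chi^2)/2N)$. By Lemma~\ref{lem:cond}, the expectation $\E_\sigma$ in \eqref{eq:master} is thus at most $N^C\Omega(1+r^{-2})$. Convexity gives $\cM(r)\ge\cC e^{cN|\ell|}$ on this range, and $\cC^{1/N}$ is bounded. The contribution is $O(e^{-cN}N!\,\cC)$.

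\paragraph{The range $|\ell|\le\epsilon_0$.}
Choose $\sigma=re^{i\vartheta(r)}$, which stays away from the real axis. Maximizing the Taylor expansion at the saddle over the angle gives
\begin{equation}\label{eq:Mexp}
\ln\cM(r)=\ln\cC+\frac{|\Lambda|^2}{2\re\Lambda}\,\ell^2+O(N|\ell|^3).
\end{equation}
Stationarity of \eqref{eq:concave} in $c$ says exactly that $\E_\sigma x=0$. So $x$ is a centred sum of independent $\chi_1^2$ variables with bounded coefficients, a positive fraction of which are bounded away from zero. The characteristic function of $x/\sqrt N$ at $\omega$ is at most $(1+c\omega^2/N)^{-cN}$ in modulus. By Fourier inversion, the density of $x$ is $O(N^{-1/2})$ everywhere, and is equivalent to $(2\pi\Var x)^{-1/2}$ on bounded sets.

At $\sigma=s$, Lemma~\ref{lem:saddle}(iii) and \eqref{eq:lambda} give
\[
\Var x=\frac{\re\Lambda}{r_0^2\sin^2\theta},\qquad\E_s|v|^2=\frac N{r_0^2},\qquad\big|\E_s\,v^\top(I+sD)^{-1}v\big|=\frac{|\Lambda|}{2r_0^2\sin\theta}.
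\]
For each $\epsilon>0$, the last two quadratic forms are within $\epsilon N$ of their $\E_\sigma$-means, outside an event of probability $e^{-cN}$. That event contributes negligibly, by Lemma~\ref{lem:cond}. So, as $\ell\to0$, we may replace $|v|^2$ by $N/r_0^2$ and $|\rho_v|$ by $|\Lambda|/(2N\sin\theta)$.

Off that event, the integrand over $(x,\chi)$ in \eqref{eq:master} is at most
\[
C\,\Omega\,\chi^{-2}\big(x^2(1+\chi^4)+\chi^4\big)e^{-c(x^2/\chi^2+\chi^2)},
\]
which is integrable. With \eqref{eq:Mexp}, this justifies dominated convergence in $(\sqrt N\ell,x,\chi)$. Completing the square in $x$, the limiting integral over $(x,\chi)$ is
\begin{multline*}
\int_0^\infty\!\!\int_\R\Big|x-\frac{\chi^2e^{i\theta}}{r_0}\Big|^2\exp\Big(xr_0\cos\theta-\frac{r_0^2x^2}{2\chi^2}-\frac{\chi^2}2\Big)\dd x\,\frac{\dd\chi}{\chi^2}\\
=\frac{\sqrt{2\pi}}{r_0^3}\int_0^\infty(\chi+\chi^3\sin^2\theta)\,e^{-\chi^2\sin^2\theta/2}\,\dd\chi=\frac{3\sqrt{2\pi}}{r_0^3\sin^2\theta}.
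\end{multline*}
We multiply, in order, the constant of \eqref{eq:master}, the integral over $r$, the density of $x$, the prefactor of $\cV$ and this last integral:
\[
\E|\det W|\sim\frac{\sqrt{2/\pi}}{(N-2)!}\cdot\frac{\sqrt{2\pi\re\Lambda}}{|\Lambda|\,\cC}\cdot\frac{r_0\sin\theta}{\sqrt{2\pi\re\Lambda}}\cdot\frac{\Omega\,r_0^2|\Lambda|^2}{4N^2\sin^2\theta}\cdot\frac{3\sqrt{2\pi}}{r_0^3\sin^2\theta}\sim\frac{2\sin\theta}\pi\,N!\,\cC .
\]
This proves (b).\qed

\end{document}
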